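# A Short Proof That Sparsification Improves the Conditioning of the Hessian in Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type solvers for entropic-regularized optimal transport (OT) save work by discarding off-diagonal entries of the Hessian. Wang & Qiu (2025) proved that, under a connectivity assumption, each deletion strictly lowers the largest eigenvalue and strictly raises the smallest. Their proof combines Perron–Frobenius theory, eigenvalue derivatives, Schur complements and inverses of M-matrices. In this paper, we obtain both inequalities at once from the triangle inequality and the Rayleigh bounds. The argument allows any number of deletions and needs connectivity only before the deletion. It follows that the comparison with the full Hessian holds for every sparsity pattern, as do the convergence guarantees of the sparse-plus-low-rank quasi-Newton method.

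## 1. Introduction

Entropic-regularized OT (Cuturi, 2013) compares two probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$ with positive entries, given a cost matrix $M$ and a parameter $\eta>0$. We take $m\ge2$. With $\beta_m$ fixed at zero, the dual problem is to minimize

$$f(x)=\eta\sum_{i=1}^n\sum_{j=1}^m T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=e^{(\alpha_i+\beta_j-M_{ij})/\eta}>0,$$

over $x=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{m-1})$. If $\tilde T$ denotes $T$ without its last column, the Hessian is

$$H=H(x)=\eta^{-1}\begin{bmatrix}\mathbf{diag}(T\mathbf 1_m)&\tilde T\\ \tilde T^T&\mathbf{diag}(\tilde T^T\mathbf 1_n)\end{bmatrix}.\tag{1}$$

Since this matrix is dense, fast second-order solvers keep only part of $\tilde T$. The main theorem of Wang & Qiu (2025, Theorem 3.3) says that doing so strictly improves the condition number. It is the basis of the convergence theory for their sparse-plus-low-rank (SPLR) method.

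We show that the theorem has a one-paragraph proof. The idea is to compare an arbitrary vector $(u,v)$ with the two vectors $(|u|,|v|)$ and $(|u|,-|v|)$.

**Contribution** The results are as follows.

1. We prove the theorem from one chain of inequalities, which treats both ends of the spectrum together (Appendix A.1). The only spectral fact used is (R) below.
2. The same proof gives a stronger statement, and removes the assumption from the comparison with the full Hessian.
3. As an application, we give direct proofs of the SPLR convergence results for arbitrary sparsity patterns.

**Notation** Let $[n]=\{1,\dots,n\}$. For vectors and matrices, $|\cdot|$, $\ge$ and $>$ act entry by entry, while $\preceq$ is the positive semidefinite order. We split $z\in\mathbb R^{n+m-1}$ into blocks as $z=(u,v)$, with $u\in\mathbb R^n$ and $v\in\mathbb R^{m-1}$. Expansion in an orthonormal eigenbasis gives the Rayleigh bounds:

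> **(R)** If $A$ is real symmetric and $\|z\|=1$, then $\lambda_{\min}(A)\le z^TAz\le\lambda_{\max}(A)$. Both inequalities are strict if $z$ is not an eigenvector of $A$.

## 2. Related Work

**Hessian sparsification** Tang et al. (2024) threshold the Hessian to accelerate Newton steps. Tang & Qiu (2024) sparsify only off the diagonal and show that positive definiteness survives. The eigenvalue comparison is due to Wang & Qiu (2025), and theirs is the only published proof of it that we know. Qiu (2026) quotes the comparison, for patterns containing a full row and column, to justify reusing a pattern across iterations. Pan et al. (2026) bound the spectrum of a different sparsification, designed for the semi-dual problem.

**Nonnegative matrices** Our ingredients are classical. Taking absolute values in a quadratic form is the starting point of variational proofs of the Perron–Frobenius theorem (e.g., Ninio, 1976). The observation that a nonnegative eigenvector cannot vanish next to a positive coordinate belongs to the same theory. Reversing signs on one side of a bipartite graph is standard in spectral graph theory (Brouwer & Haemers, 2012). Laikhuram & Lin (2025, Theorem 2.7), for instance, use it to pass between the two ends of a spectrum. Section 3.4 compares our proof with the usual way of combining these tools.

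**Quasi-Newton methods** The BFGS update is known to preserve relative eigenvalue bounds (Fletcher, 1970; Rodomanov & Nesterov, 2022, Lemma 2.1). The lower bound in our Theorem 5.1 applies that principle, which we reprove. The step from eigenvalue bounds to linear convergence is the standard line search argument (Byrd et al., 1987; Nocedal & Wright, 2006).

## 3. The Effect of Hessian Sparsification

### 3.1. Background

We use the framework of Wang & Qiu (2025), and number the statements in this section to match theirs.

**Definition 3.1** (Sparsification scheme)**.** A scheme is a subset $\Omega$ of $\bar\Omega=[n]\times[m-1]$. The matrix $H_\Omega$ is obtained from (1) by replacing $\tilde T_{ij}$ with zero in both off-diagonal blocks whenever $(i,j)\notin\Omega$. The diagonal of $H$ is kept.

Thus $H_{\bar\Omega}=H$, and the quadratic form of $H_\Omega$ is

$$q_\Omega(z):=z^TH_\Omega z=\sum_k H_{kk}z_k^2+\frac2\eta\sum_{(i,j)\in\Omega}T_{ij}u_iv_j.\tag{2}$$

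**Assumption 3.2.** The scheme $\Omega$ satisfies $(H_\Omega)^p>0$ for some integer $p\ge1$.

By the formula for a matrix product, any two indices are then joined by a path along positive entries of $H_\Omega$. This is all that we use.

### 3.2. Extreme eigenvalues of the sparsified Hessian

**Theorem 3.3.** *Let $\Omega_1\subsetneq\Omega_0\subseteq\bar\Omega$, and suppose that at least one of the two schemes satisfies Assumption 3.2. Then*

$$0<\lambda_{\min}(H_{\Omega_0})<\lambda_{\min}(H_{\Omega_1})\le\lambda_{\max}(H_{\Omega_1})<\lambda_{\max}(H_{\Omega_0}).$$

*In particular, $H_{\Omega_1}$ has a strictly smaller condition number than $H_{\Omega_0}$.*

The theorem of Wang and Qiu is the case in which $\Omega_0\setminus\Omega_1$ has one element and the assumption holds for $\Omega_1$.

The proof, in Appendix A.1, rests on the following chain. For any unit vector $z=(u,v)$, put $z^\pm=(|u|,\pm|v|)$. Then

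$$\lambda_{\min}(H_{\Omega_0})\le q_{\Omega_0}(z^-)\le q_{\Omega_1}(z)\le q_{\Omega_0}(z^+)\le\lambda_{\max}(H_{\Omega_0}).\tag{3}$$

If $z$ has no zero entry, the two inner inequalities are strict. If it has a zero entry, the two outer ones are.

The full scheme always satisfies Assumption 3.2, since $\tilde T>0$ and the positive diagonal give $H^2>0$. One application of the theorem with $\Omega_0=\bar\Omega$ therefore yields the next result.

**Corollary 3.4.** *Every scheme $\Omega\subseteq\bar\Omega$ satisfies*

$$0<\lambda_{\min}(H)\le\lambda_{\min}(H_\Omega),\qquad\lambda_{\max}(H_\Omega)\le\lambda_{\max}(H),$$

*and both comparisons are strict unless $\Omega=\bar\Omega$.*

### 3.3. A numerical example

Strictness can fail when neither scheme satisfies Assumption 3.2. Take $\eta=1$ and

$$T=\begin{bmatrix}1&3\\2&7\\1&1\end{bmatrix},\qquad\Omega_0=\{(1,1)\},\qquad\Omega_1=\varnothing.$$

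Then $H_{\Omega_1}=\mathbf{diag}(4,9,2,4)$, while $H_{\Omega_0}$ has eigenvalues $2,3,5,9$. The extreme eigenvalues coincide.

### 3.4. Summary

We close the section by recording what has been simplified.

1. **The published proof.** Wang and Qiu differentiate each extreme eigenvalue along the segment between the two matrices, and apply the mean value theorem. The sign of the derivative comes from the Perron–Frobenius theorem. For $\lambda_{\min}$, they first find the sign pattern of the inverse, using positive definiteness, Schur complements and a theorem on M-matrices. The corollary then needs an induction over deletions. Our proof has none of these steps, and uses positive definiteness only for the leading "$0<$".

2. **The textbook route.** The shortest alternative we know uses the strict monotonicity of the Perron root (Brouwer & Haemers, 2012, Section 2.2). One applies it to $H_\Omega$, and again to $cI-QH_\Omega Q$, where $Q=\mathbf{diag}(I_n,-I_{m-1})$ and $c$ is large. That citation already contains the claim about $\lambda_{\max}$. A self-contained version must construct a nonnegative extremal eigenvector, prove that it is positive, test the denser matrix on it, and check the hypotheses again after conjugating and shifting. We use the same elementary observations, but apply them once, to an arbitrary vector. No positive eigenvector or auxiliary matrix is needed.

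3. **The assumption.** Wang and Qiu add a full row and column to each pattern, and verify Assumption 3.2 by examining a fourth power (their Theorem 4.1). Corollary 3.4 shows that the comparison with $H$ needs neither step.

## 4. The Sparse-Plus-Low-Rank Iteration

We recall the SPLR method in a form that leaves the schemes free. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. At step $k$, choose any scheme $\Omega^{(k)}$ and any shift $\tau_k\in[0,\tau_{\max}]$, and set

$$S_k=H_{\Omega^{(k)}}(x_k)+\tau_kI.$$

Let $B_0=S_0$. Let $B_{k+1}$ be either $S_{k+1}$ or its rank-two correction

$$B_{k+1}=S_{k+1}-\frac{S_{k+1}s_ks_k^TS_{k+1}}{s_k^TS_{k+1}s_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{4}$$

The iteration stops if $g_k=0$. Otherwise it sets $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\gamma_kd_k$, where $\gamma_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1\gamma_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k,\tag{5}$$

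for fixed $0<c_1<1/2$ and $c_1<c_2<1$. Algorithm 1 of Wang & Qiu (2025) is an instance of this iteration.

## 5. Convergence Analysis

Corollary 3.4 controls the spectrum of $S_k$ for every choice of scheme. The first result carries this control through the correction (4).

**Theorem 5.1.** *Suppose that $LI\preceq H(x)\preceq UI$ on the segment from $x_k$ to $x_{k+1}$, where $0<L\le U$. Then*

$$(L^2/U)\,I\preceq B_{k+1}\preceq(2U+\tau_{\max})\,I.$$

This implies Theorem 5.1 of Wang and Qiu, whose lower bound is $L^2/(2L+3U)$. The second result contains their Corollary 5.2 and Theorem 5.3.

**Theorem 5.2.** *The function $f$ attains its minimum $f^*$. For every $x_0$, there is $r\in(0,1)$ such that every step satisfies*

$$f(x_{k+1})-f^*\le r\,[f(x_k)-f^*].$$

*Moreover, either the iteration stops at the minimizer or $\|g_k\|\to0$.*

## 6. Conclusion

Sparsification contracts the spectral interval of the entropic OT Hessian because every off-diagonal term of its quadratic form couples the two blocks. Changing the signs of coordinates can make all these terms nonnegative, or all nonpositive, without affecting the diagonal part. This gives the theorem of Wang and Qiu in a few lines, and frees the SPLR guarantees from any condition on the pattern. The argument does not measure how well $H_\Omega$ approximates $H$, so it leaves open which patterns give the fastest convergence.

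## References

Brouwer, A. E. and Haemers, W. H. *Spectra of Graphs*. Springer, 2012.

Byrd, R. H., Nocedal, J., and Yuan, Y.-X. Global convergence of a class of quasi-Newton methods on convex problems. *SIAM Journal on Numerical Analysis*, 24, 1987.

Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. In *NeurIPS*, 2013.

Fletcher, R. A new approach to variable metric algorithms. *The Computer Journal*, 13, 1970.

Laikhuram, A. and Lin, J. C.-H. Inverse eigenvalue problem for discrete Schrödinger operators of a graph. arXiv:2506.15430, 2025.

Ninio, F. A simple proof of the Perron–Frobenius theorem for positive symmetric matrices. *Journal of Physics A*, 9, 1976.

Nocedal, J. and Wright, S. J. *Numerical Optimization*. Springer, 2nd edition, 2006.

Pan, J., Li, J., Dai, S., and Yan, M. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156, 2026.

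Qiu, Y. cuRegOT: A GPU-accelerated solver for entropic-regularized optimal transport. arXiv:2605.08793, 2026.

Rodomanov, A. and Nesterov, Y. Rates of superlinear convergence for classical quasi-Newton methods. *Mathematical Programming*, 194, 2022. arXiv:2003.09174.

Tang, X., Shavlovsky, M., Rahmanian, H., Tardini, E., Thekumparampil, K. K., Xiao, T., and Ying, L. Accelerating Sinkhorn algorithm with sparse Newton iterations. In *ICLR*, 2024.

Tang, Z. and Qiu, Y. Safe and sparse Newton method for entropic-regularized optimal transport. In *NeurIPS*, 2024.

Wang, C. and Qiu, Y. The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal transport. In *ICML*, PMLR 267, 2025.

## A. Proofs of Theorems

### A.1. Proof of Theorem 3.3

*Proof.* Write $A=H_{\Omega_0}$. Since $A\ge H_{\Omega_1}\ge0$, either hypothesis gives $A^p>0$. Let $z=(u,v)$ be a unit vector, and put $z^\pm=(|u|,\pm|v|)$. The three vectors have the same norm and the same diagonal sum in (2). The triangle inequality gives

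$$\Big|\sum_{(i,j)\in\Omega_1}T_{ij}u_iv_j\Big|\le\sum_{(i,j)\in\Omega_0}T_{ij}|u_i||v_j|.\tag{6}$$

This proves the inner inequalities of (3), and (R) proves the outer ones.

- *Suppose that $z$ has no zero entry.* Each pair in $\Omega_0\setminus\Omega_1$ adds a positive term to the right side of (6). Hence both inner inequalities are strict.

- *Suppose that $z$ has a zero entry.* Follow a path along positive entries of $A$ from a zero coordinate of $z$ to a nonzero one. Some step $k\to l$ has $z_k=0$, $z_l\ne0$ and $A_{kl}>0$. Off the diagonal, row $k$ of $A$ is supported on the block not containing $k$, and the nonzero entries of $z^\pm$ in that block share one sign. Therefore
$$|(Az^\pm)_k|\ge A_{kl}|z_l|>0,\qquad\text{whereas }z^\pm_k=0.$$
So neither $z^+$ nor $z^-$ is an eigenvector of $A$, and both outer inequalities are strict by (R).

In both cases $\lambda_{\min}(A)<q_{\Omega_1}(z)<\lambda_{\max}(A)$. Taking $z$ to be any unit eigenvector of $H_{\Omega_1}$ proves the eigenvalue comparisons.

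It remains to check that $\lambda_{\min}(A)>0$. With $v_m:=0$, we have

$$z^THz=\eta^{-1}\sum_{i=1}^n\sum_{j=1}^mT_{ij}(u_i+v_j)^2.$$

If this vanishes, the terms with $j=m$ force $u=0$, and the others then force $v=0$. Hence $\lambda_{\min}(H)>0$. The chain (3) uses only the inclusion of the schemes, so applying it to $\Omega_0\subseteq\bar\Omega$ gives $\lambda_{\min}(A)\ge\lambda_{\min}(H)>0$. $\square$

### A.2. Proof of Theorem 5.1

*Proof.* Write $B=B_{k+1}$, $S=S_{k+1}$, $s=s_k$, $y=y_k$ and $G=\int_0^1H(x_k+ts)\,dt$. Then $y=Gs$ and $LI\preceq G\preceq UI$. Corollary 3.4 gives $LI\preceq S\preceq(U+\tau_{\max})I$, which settles the case $B=S$.

Now let $B$ be given by (4), and fix a vector $z$. For a positive definite matrix $A$, define

$$\phi(A)=\min_{t\in\mathbb R}\,(z-ts)^TA(z-ts)=z^TAz-\frac{(s^TAz)^2}{s^TAs},$$

so that $0\le\phi(A)\le z^TAz$. With $\psi=(y^Tz)^2/(y^Ts)\ge0$, we have

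$$z^TBz=\phi(S)+\psi,\qquad z^TGz=\phi(G)+\psi.$$

Hence $z^TBz\le z^TSz+z^TGz\le(2U+\tau_{\max})\|z\|^2$.

For the lower bound, $S\succeq(L/U)G$ implies $\phi(S)\ge(L/U)\phi(G)$. Since $L/U\le1$,

$$z^TBz\ge(L/U)\,z^TGz\ge(L^2/U)\|z\|^2.\qquad\square$$

### A.3. Proof of Theorem 5.2

*Proof.* The set $D=\{x:f(x)\le f(x_0)\}$ is closed and convex. Because $a$ and $b$ each sum to one,

$$f(x)=\sum_{i,j}h_{ij}(\alpha_i+\beta_j),\qquad h_{ij}(t)=\eta e^{(t-M_{ij})/\eta}-a_ib_jt.$$

Each $h_{ij}$ is bounded below and tends to $+\infty$ as $|t|\to\infty$. So every sum $\alpha_i+\beta_j$ is bounded on $D$, and $\beta_m=0$ then shows that $D$ is compact. Thus $f$ has a minimizer $x^*\in D$. Since $H$ is continuous and positive definite, $LI\preceq H(x)\preceq UI$ on $D$ for some $0<L\le U$.

Put $\mu=L^2/U$ and $\nu=2U+\tau_{\max}$. We claim that $x_k\in D$ and $\mu I\preceq B_k\preceq\nu I$ for all $k$. For $k=0$ this follows from Corollary 3.4. If it holds at $k$ and $g_k\ne0$, then $d_k$ is a descent direction. A Wolfe step exists along any descent direction of a continuously differentiable function that is bounded below (Nocedal & Wright, 2006, Lemma 3.1). Then $x_{k+1}\in D$ by (5), and Theorem 5.1 completes the induction.

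Let $\delta=-g_k^Td_k>0$. Since $\delta=d_k^TB_kd_k=g_k^TB_k^{-1}g_k$, we have $\delta\ge\mu\|d_k\|^2$ and $\delta\ge\|g_k\|^2/\nu$. The second condition in (5) gives

$$(1-c_2)\delta\le y_k^Td_k\le\gamma_kU\|d_k\|^2\le\gamma_kU\delta/\mu,$$

so $\gamma_k\ge(1-c_2)\mu/U$. The first condition now yields

$$f(x_k)-f(x_{k+1})\ge C\|g_k\|^2,\qquad C=\frac{c_1(1-c_2)\mu}{U\nu}.\tag{7}$$

Strong convexity on $D$ gives

$$f^*\ge f(x_k)+g_k^T(x^*-x_k)+\frac L2\|x^*-x_k\|^2\ge f(x_k)-\frac{\|g_k\|^2}{2L}.$$

Together with (7), this proves the rate with $r=1-2LC$. We have $0<r<1$ because $C>0$, $2c_1(1-c_2)<1$, $L\le U$ and $\mu\le\nu$. Finally, if the iteration does not stop, (7) gives $\|g_k\|^2\le[f(x_k)-f^*]/C\to0$. $\square$
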